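\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vY}{\bm{Y}}
\newcommand{\vE}{\bm{E}}
\newcommand{\vW}{\bm{W}}
\newcommand{\vx}{\bm{x}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remarks}{Remarks}

\title{Tensor Recovery at Every Rank:\\ Nearly $nr+r^2$ Measurements Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
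Shah, Rao and Tang showed that a tensor of side $n$ with $r$ linearly independent factors in each mode can be recovered efficiently from $O(nr)$ separable measurements. They asked what happens when the rank exceeds the dimension, and whether intractable tensor regularizers can be avoided. We give a nonadaptive design with $O(nr+r^2\,\mathrm{polylog}\,r)$ measurements and a polynomial time decoder that recover \emph{any} tensor $\vX$ of fixed order to Euclidean error $O(\|\vX\|_*/\sqrt r)$, where $\|\cdot\|_*$ is the tensor nuclear norm. Nothing is assumed about the factors, and $r$ may exceed $n$. For $r\le n/\mathrm{polylog}\,n$ this is order-optimal among all decoders, and matches tensor nuclear norm minimization, which is NP-hard. We also prove that for every nonadaptive design, decoders of polylogarithmic degree need $r^2/\mathrm{polylog}\,r$ measurements (or half the ambient dimension, if that is smaller). The algorithm never decomposes the tensor. It learns a matrix norm from the contractions recovered so far, and uses this norm to recover further contractions from fewer measurements.
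\end{abstract}

\section{Introduction}\label{sec:intro}

Many data sets in signal processing and machine learning are well described by a tensor that is a sum of a modest number of rank one terms. This number need not be smaller than the side length of the tensor. A latent class model, for example, can have many more classes than each observed variable has values. Nor do the terms have to be in general position. In this paper we ask how many linear measurements $y=\cL(\vX)\in\R^m$ an efficient algorithm needs to recover such a tensor, when the operator $\cL$ can be designed in advance.

Without a limit on computation the answer is known. For a tensor of fixed order $K$ and side $n$, minimizing the tensor nuclear norm subject to $m$ Gaussian measurements gives
\begin{equation}\label{eq:ideal}
\|\hat\vX-\vX\|_F\lesssim \sqrt{n/m}\;\|\vX\|_*
\end{equation}
with high probability; this follows from the $M^*$ bound \cite{Vershynin} and the bound on the spectral norm of a Gaussian tensor \cite{TS}. A sum of $r$ rank one terms without heavy cancellation has $\|\vX\|_*\lesssim\sqrt r\|\vX\|_F$, so $O(nr)$ measurements give a small relative error. However, the tensor nuclear norm is NP-hard to compute \cite{FL}.

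Shah, Rao and Tang \cite{SRT} reached $O(nr)$ in polynomial time with \emph{separable} measurements. They recover four contractions of the tensor by matrix methods and read off the factors from eigendecompositions. This requires linearly independent factors, and hence $r\le n$. Their open problems include tensors of intermediate rank, with $r$ polynomially larger than $n$, and the question of whether tensor regularizers are needed at all. We address both. Our main points are the following.

\begin{itemize}
\item \textbf{Sample complexity:} For every $r$, there is a polynomial time scheme with $O(nr+r^2\,\mathrm{polylog}\,r)$ nonadaptive measurements whose error is $O(\|\vX\|_*/\sqrt r)$ (Theorems \ref{thm:third} and \ref{thm:high}). In terms of $m$, the root mean square error is at most a constant times
\begin{equation}\label{eq:rate}
\left(\sqrt{\frac nm}+\frac{\log^5 m}{m^{1/4}}\right)\|\vX\|_* .
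\end{equation}
The exponents do not depend on the order. For $m\le n^2/\mathrm{polylog}\,n$ this is the rate \eqref{eq:ideal}.

\item \textbf{No assumptions on the factors:} The bound holds for each tensor, and the only randomness is that of the scheme. For instance, any sum of $r$ nonnegative rank one tensors is recovered to within one percent from $\tilde O(nr+r^2)$ measurements, even when its decomposition is not unique. The guarantee is also stable when the tensor is only approximately of this form.

\item \textbf{Lower bounds for every design:} The first term of \eqref{eq:rate} is necessary for all decoders (Proposition \ref{prop:info}). The second is necessary, up to logarithmic factors, for decoders that are polynomials of polylogarithmic degree, whatever nonadaptive design is used (Theorem \ref{thm:lowdeg}). In this model of computation, the regime in which the sample complexity can be order-optimal ends at $r\approx n$.
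\end{itemize}

The main idea is that the contractions of a tensor become cheaper as more of them are known. After a standard compression step the tensor has side $N=O(r)$. We show that once $p$ random contractions have been recovered, each further one can be recovered from $\tilde O(N^2/p)$ measurements. Summing the harmonic series gives $\tilde O(N^2)$. The saving does not come from the span of the known contractions, to which a new contraction can be nearly orthogonal. It comes from a symmetry of the fourth moments of the factors, which an online learning algorithm can exploit without finding any factor.

\subsection{Related Work and Key Differences}

Table \ref{tab} compares sample complexities. Methods based on matrix pencils \cite{SRT,Deli} are exact and return the factors, but they need independent factors. Our guarantee is approximate and returns only the tensor, but it needs no such hypothesis. Unfolding \cite{Mu} applies to every low rank tensor and uses $rn^{\lceil K/2\rceil}$ measurements. Spectral and sum-of-squares methods \cite{BM,MS,KP} complete third order tensors of rank beyond $n$ from $\tilde O(rn^{3/2})$ random entries, under randomness or incoherence hypotheses.

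The closest results without hypotheses on the factors are sketching algorithms for the Tucker, tensor train and tree formats \cite{Sun,KVV,BV}. They measure a full core with $r^3$ entries or more. Thus they are order-optimal only for $r\lesssim\sqrt n$, and at third order they give no compression once $r\ge n$. We replace $r^3$ by $\tilde O(r^2)$. For \emph{random} factors the exponent two can be anticipated, because a subcube of side about $r^{2/3}$ can then be decomposed \cite{MSS,KP}. That route is closed for general tensors.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccp{4.6cm}}
\hline
\textbf{Reference} & \textbf{Third order} & \textbf{Fixed order $K$} & \textbf{Key features}\\
\hline
\cite{SRT} & $O(nr)$ & $O(nr)$ & exact; independent factors, $r\le n$\\
\cite{Mu} & $O(rn^2)$ & $O(rn^{\lceil K/2\rceil})$ & exact; arbitrary factors\\
\cite{BM,MS,KP} & $\tilde O(rn^{3/2})$ & -- & random or incoherent factors\\
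\cite{Sun,BV} & $O(nr+r^3)$ & $O(nr+r^3)$ & exact; arbitrary factors\\
Nuclear norm, \eqref{eq:ideal} & $O(nr)$ & $O(nr)$ & error $\|\vX\|_*/\sqrt r$; intractable\\
This paper & $O(nr)+\tilde O(r^2)$ & $O(nr)+\tilde O(r^2)$ & error $\|\vX\|_*/\sqrt r$; any tensor\\
\hline
\end{tabular}
\caption{Sample complexities of tensor recovery.}\label{tab}
\end{table}

Several of our tools are borrowed. Learning a quadratic regularizer shared by many tasks goes back to \cite{AEP}, and was done online in \cite{BHKL}. Our update is the matrix multiplicative weights rule \cite{TRW,AK}. The symmetry we use is invariance under the partial transpose \cite{Peres}, and a similar regrouping of indices underlies the $n^{3/2}$ bound of \cite{BM}. The reduction to a small cube is the two-sided sketch of \cite{CW,TYUC}. What is new is the learned norm of Section \ref{sec:norm}, and the proof that it can be learned from a few inexact contractions.

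The lower bound is in the low-degree estimation framework of Schramm and Wein \cite{SW}, and uses a dual certificate as in \cite{Wein,SoW}. Wein \cite{Wein} showed that low-degree polynomials cannot estimate a component of a fully observed random tensor of rank $r\gg n^{K/2}$. We bound the ability to predict the unobserved part of the tensor, for an arbitrary measurement operator.

Section \ref{sec:prelim} sets up the problem and defines the learned norm. Section \ref{sec:third} treats third order tensors and Section \ref{sec:high} treats higher orders. The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:conc} lists open problems.

\section{Approach and Basic Results}\label{sec:prelim}

Tensors are written in bold. We write $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix. The nuclear norm is
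\[
\|\vX\|_*=\min\Big\{\sum_i|\lambda_i| \;:\; \vX=\sum_i\lambda_i\,u_i^1\otimes\cdots\otimes u_i^K,\ \|u_i^k\|=1\Big\}.
\]
For an integer $r\ge1$ we put $\Lambda=\log_2(2r)$ and
\begin{equation}\label{eq:sigma}
\sigma_r(\vX)=\min_{\vY}\Big\{\Lambda\|\vX-\vY\|_F+\frac{\|\vY\|_*}{\sqrt r}\Big\}\;\le\;\frac{\|\vX\|_*}{\sqrt r}.
\end{equation}
The letters $C,c$ denote positive absolute constants that may change from line to line.

\begin{definition}
A \emph{scheme} with $m$ measurements consists of a random linear map $\cL$ into $\R^m$, drawn independently of $\vX$, and a possibly randomized decoder that computes $\hat\vX$ from $\cL$ and $\cL(\vX)$. It is \emph{$\alpha$-accurate} if $(\E\|\hat\vX-\vX\|_F^2)^{1/2}\le\alpha\,\sigma_r(\vX)$ for every $\vX$. It is \emph{efficient} if its running time is polynomial in $r$ and the number of entries of $\vX$.
\end{definition}

As in \cite{SRT}, we count eigendecompositions and explicit convex programs of polynomial size as polynomial time operations, and treat them as solved exactly. Ours are semidefinite programs and minimizations of matrix relative entropy.

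A matrix $\Phi$ with $d$ rows is \emph{normalized Gaussian} if its entries are independent $\mathcal N(0,1/d)$. We use three standard facts about such matrices.
\begin{enumerate}
\item[(G1)] For a fixed matrix $M$, $\E\|\Phi M\|_F^4\le3\|M\|_F^4$.
\item[(G2)] If $\Phi$ has at most $d/5$ columns, then $\E\|\Phi^\dagger\|^4\le C$ (integrate the tail bound in \cite[Proposition 10.4]{HMT}).
\item[(G3)] Let $\mathcal S$ be a subset of the Euclidean unit ball, with Gaussian width $\mathrm w(\mathcal S)=\E\sup_{x\in\mathcal S}\ip gx$. With probability at least $1-2e^{-u^2}$, $\sup_{x\in\mathcal S}\big|\|\Phi x\|-\|x\|\big|\le C(\mathrm w(\mathcal S)+u)/\sqrt d$ \cite{LMPV}.
\end{enumerate}

\subsection{Tensor Contractions and Moment Matrices}

Until Section \ref{sec:glue}, tensors have size $N\times N\times N$, where $N=2^\ell\ge2$. The contraction of $\vX$ with $a\in\R^N$ is the matrix $\vX(a)$ with entries $\sum_k\vX_{ijk}a_k$. A group of linear measurements of one contraction is a separable measurement in the sense of \cite{SRT}.

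We identify $N\times N$ matrices with vectors in $\R^N\otimes\R^N$. For a symmetric operator $Q$ on this space we write $Q[Z]=\ip Z{QZ}$, and $\ip Q{Q'}=\tr QQ'$. Let
\[
\cQ=\Big\{Q \;:\; Q\succeq \frac{I}{2N^2},\quad \tr Q=1,\quad Q_{(i,j),(i',j')}=Q_{(i,j'),(i',j)}\ \text{for all } i,j,i',j'\Big\}.
\]
The last condition is invariance under the partial transpose. The set $\cQ$ is convex and contains $I/N^2$. One element of it controls all contractions of a given tensor.

\begin{lemma}\label{lem:dom}
For every tensor $\vY$ there are $Q^*\in\cQ$ and a function $\omega\ge0$ such that
\[
\ip{\vY(a)}Z^2\le 2\|\vY\|_*^2\,\omega(a)\,Q^*[Z]\qquad\text{for all } a \text{ and } Z,
\]
and $\E\max_{t\le p}\omega(a_t)\le4\ln p+2$ for standard Gaussian vectors $a_1,\dots,a_p$.
\end{lemma}
\begin{proof}
Write $\vY=\|\vY\|_*\sum_i\pi_i\,u_i\otimes v_i\otimes w_i$ with unit vectors and probability weights $\pi_i$. Put
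\[
Q^*=\frac12\sum_i\pi_i\,(u_iu_i^T)\otimes(v_iv_i^T)+\frac I{2N^2},\qquad \omega(a)=\sum_i\pi_i\ip{w_i}a^2 .
\]
Then $Q^*\in\cQ$. Since $\ip{\vY(a)}Z=\|\vY\|_*\sum_i\pi_i\ip{w_i}a\,u_i^TZv_i$, the first claim is the Cauchy--Schwarz inequality. For standard normal $g_t$ we have $\E e^{g_t^2/4}=\sqrt2$, so Jensen's inequality gives $\E\max_t g_t^2\le4\ln(\sqrt2p)$. Applying this for each $i$ proves the second claim.
\end{proof}

For a matrix $Z$, let $F_Z$ be the symmetric operator $S\mapsto ZS^TZ$.

\begin{lemma}\label{lem:flip}
We have $F_Z^2=(ZZ^T)\otimes(Z^TZ)$ and $\|F_Z\|=\|Z\|^2$. If $Q\in\cQ$, then $Q[Z]=\ip Q{F_Z}$.
\end{lemma}
\begin{proof}
Applying $F_Z$ twice maps $S$ to $ZZ^TSZ^TZ$, which gives the first two claims. The entries of $F_Z$ are $(F_Z)_{(i,j),(i',j')}=Z_{ij'}Z_{i'j}$. Exchanging $j$ and $j'$ in the sum defining $\ip Q{F_Z}$ gives $Q[Z]$.
\end{proof}

The obvious gradient of $Q\mapsto Q[Z]$ has spectral norm $\|Z\|_F^2$. On $\cQ$ we may use $F_Z$ instead, and its norm is only $\|Z\|^2$. This is where tensor structure enters the algorithm.

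\subsection{A Learned Norm}\label{sec:norm}

Fix $p\le N$, the number of contractions from which we learn, and set
\begin{equation}\label{eq:param}
J=2\ell+1,\qquad \delta^2=\frac1{8J^5N},\qquad \beta=\frac{\delta^2p}{2J}.
\end{equation}
The marginals $A,B$ of $Q\in\cQ$ are defined by $\ip AS=\ip Q{S\otimes I}$ and $\ip BS=\ip Q{I\otimes S}$. They are positive semidefinite with trace one, so the $i$th largest eigenvalue of each is at most $1/i$. Index the rows of a matrix by an eigenbasis of $A$, and the columns by an eigenbasis of $B$, both in decreasing order of eigenvalue. Partition the index set into the $J$ blocks
\[
\{1\}\times\{1\}\quad(k=1),\qquad (k/2,k]\times[1,k]\quad\text{and}\quad[1,k/2]\times(k/2,k]\quad(k=2,4,\dots,N).
\]
Let $k_j$ be the value of $k$ for block $j$, and let $Z=\sum_jZ^{(j)}$ be the resulting orthogonal decomposition. Each block has at most $k_j$ rows and at most $k_j$ columns.

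\begin{lemma}\label{lem:var}
For every $Z$ and $j$, $\ \ip Q{F_{Z^{(j)}}^2}\le\frac2{k_j}\|Z^{(j)}\|^2\,\|Z^{(j)}\|_F^2$.
\end{lemma}
\begin{proof}
Let $V=Z^{(j)}$, and suppose the row indices of the block exceed $k_j/2$. The eigenvalues of $A$ on these rows are at most $2/k_j$. Since $F_V^2\preceq\|V\|^2(VV^T)\otimes I$, we get $\ip Q{F_V^2}\le\|V\|^2\ip A{VV^T}\le(2/k_j)\|V\|^2\|V\|_F^2$. In the other case the column indices exceed $k_j/2$, and we use $B$.
\end{proof}

Define a norm $h_Q$ and its dual norm $\|\cdot\|_Q$ by
\[
h_Q(Z)=\max\Big\{\Big(\sum_jQ[Z^{(j)}]\Big)^{1/2},\ \max_j\frac{\|Z^{(j)}\|}{\sqrt{\beta k_j}}\Big\},\qquad \|S\|_Q=\max_{h_Q(Z)\le1}\ip ZS .
\]
The norm $\|\cdot\|_Q$ will be our regularizer. How well it suits a matrix $T$ is measured by
\begin{equation}\label{eq:Delta}
\Delta_Q(T)=\min_S\big\{\|T-S\|_F+\delta\|S\|_Q\big\}.
\end{equation}
As an infimal convolution of two norms, $\Delta_Q$ is a norm, and its dual unit ball is $\{W:\|W\|_F\le1,\ h_Q(W)\le\delta\}$. Also $\Delta_Q\le\|\cdot\|_F$. All three norms have explicit semidefinite representations.

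\begin{lemma}\label{lem:width}
For every $Q\in\cQ$ and a standard Gaussian matrix $g$, $\ \E h_Q(g)\le w:=9J^4\sqrt{N/p}$.
\end{lemma}
\begin{proof}
We have $\E\sum_jQ[g^{(j)}]=\tr Q=1$ and $\E\|g^{(j)}\|\le2\sqrt{k_j}$. Hence $\E h_Q(g)\le1+2J/\sqrt\beta=1+8J^4\sqrt{N/p}$.
\end{proof}

\subsection{High Level Approach}

By Lemma \ref{lem:width}, about $w^2/\delta^2=\tilde O(N^2/p)$ Gaussian measurements recover any matrix $T$ to error about $\Delta_Q(T)$. We must therefore find $Q$ for which $\Delta_Q$ is small on a typical contraction. The matrix $Q^*$ of Lemma \ref{lem:dom} would do, but it depends on the unknown decomposition. We show that an online learner does nearly as well as $Q^*$ after seeing only $p$ contractions. We then use the learned norm to recover $2p$ new contractions, learn again, and repeat. There are $\ell$ rounds, so each may multiply the existing error by at most $1+O(1/\ell)$.

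\section{Sample Complexity Results: Third Order Case}\label{sec:third}

\subsection{Learning from Contractions}

Let $\mathrm D(Q\|Q')=\tr Q(\ln Q-\ln Q')$ be the matrix relative entropy. Algorithm \ref{alg:learn} turns estimates of $p$ contractions into a norm.

\begin{algorithm}[ht]
\caption{Learning a regularizer}\label{alg:learn}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Matrices $\hat T_1,\dots,\hat T_p$. Set $Q_1=I/N^2$.
\FOR{$t=1$ to $p$}
\STATE $S_t=\argmin_S\ \|S-\hat T_t\|_F^2+J\,\Delta_{Q_t}(S)^2$.
\STATE $W_t=(\hat T_t-S_t)/(J\Delta_{Q_t}(S_t))$, or $W_t=0$ if $S_t=0$. Put $Z_t=W_t/\delta$.
\STATE $G_t=\sum_jF_{Z_t^{(j)}}$, with the blocks determined by $Q_t$.
\STATE $Q_{t+1}=\argmin_{Q\in\cQ}\ \mathrm D(Q\|Q_t)-\ip Q{G_t}/p$.
\ENDFOR
\STATE \textbf{Output:} The norm $\|\cdot\|_Q$, where $Q=Q_t$ for a uniformly random $t\in\{1,\dots,p\}$.
\end{algorithmic}
\end{algorithm}

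The optimality condition in step 3 says that $\hat T_t-S_t=J\Delta_{Q_t}(S_t)W_t$, with $W_t$ a subgradient of $\Delta_{Q_t}$ at $S_t$. Therefore
\begin{equation}\label{eq:dual}
\ip{W_t}{S_t}=\Delta_{Q_t}(S_t),\qquad\|Z_t\|_F\le1/\delta,\qquad h_{Q_t}(Z_t)\le1 .
\end{equation}
The next two lemmas are deterministic and hold for arbitrary inputs.

\begin{lemma}\label{lem:regret}
For every $Q^*\in\cQ$, $\ \frac1p\sum_{t=1}^pQ^*[Z_t]\le2J^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, $\|Z_t^{(j)}\|^2\le\beta k_j$. Lemma \ref{lem:flip} then gives
\[
\|G_t\|\le J\beta N\le p,\qquad \ip{Q_t}{G_t}=\sum_jQ_t[Z_t^{(j)}]\le1 .
\]
Since $G_t^2\preceq J\sum_jF_{Z_t^{(j)}}^2$, Lemma \ref{lem:var} gives
\[
\ip{Q_t}{G_t^2}\le2J\beta\sum_j\|Z_t^{(j)}\|_F^2\le2J\beta/\delta^2=p .
\]
Let $z=\tr\exp(\ln Q_t+G_t/p)$. By the Golden--Thompson inequality $\tr e^{H+H'}\le\tr e^He^{H'}$, and because $e^x\le1+x+x^2$ on $[-1,1]$,
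\[
z\le\ip{Q_t}{I+G_t/p+G_t^2/p^2}\le1+2/p .
\]
Step 6 minimizes $\mathrm D(Q\|\tilde Q)$ over $\cQ$, where $\tilde Q=z^{-1}\exp(\ln Q_t+G_t/p)$. First order optimality gives $\ip{Q^*-Q_{t+1}}{\ln Q_{t+1}-\ln\tilde Q}\ge0$. Hence $\mathrm D(Q^*\|\tilde Q)-\mathrm D(Q^*\|Q_{t+1})\ge \mathrm D(Q_{t+1}\|\tilde Q)\ge0$, and
\[
\mathrm D(Q^*\|Q_{t+1})\le \mathrm D(Q^*\|\tilde Q)=\mathrm D(Q^*\|Q_t)-\frac{\ip{Q^*}{G_t}}p+\ln z .
\]
Sum over $t$ and use $\mathrm D(Q^*\|Q_1)\le2\ln N$. This yields $\frac1p\sum_t\ip{Q^*}{G_t}\le2+2\ln N\le2J$. Finally, $Q^*[Z_t]\le J\sum_jQ^*[Z_t^{(j)}]=J\ip{Q^*}{G_t}$ by Cauchy--Schwarz and Lemma \ref{lem:flip}.
\end{proof}

The purpose of step 3 is to keep errors in the input from being amplified.

\begin{lemma}\label{lem:prox}
For every $t$ and every matrix $T$,
\[
\Delta_{Q_t}(T)^2\le(1+1/J)\|\hat T_t-T\|_F^2+(1+J)\ip{W_t}T^2 .
\]
\end{lemma}
\begin{proof}
Drop the index $t$ and put $b=\Delta_Q(S)$. Then $\hat T=S+JbW$ and $\ip WS=b$, so
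\[
\|\hat T-T\|_F^2\ge\|S-T\|_F^2+2Jb\,(b-\ip WT)\ge\|S-T\|_F^2+Jb^2-J\ip WT^2 .
\]
On the other hand, $\Delta_Q(T)^2\le(\|S-T\|_F+b)^2\le(1+1/J)(\|S-T\|_F^2+Jb^2)$.
\end{proof}

Now fix $\vX$ and any splitting $\vX=\vY+\vE$, and put
\begin{equation}\label{eq:s}
s=\|\vE\|_F+\frac{\|\vY\|_*}{J\sqrt N}.
\end{equation}

\begin{lemma}\label{lem:learn}
Let $a_1,\dots,a_p$ be standard Gaussian vectors and $\hat T_1,\dots,\hat T_p$ random matrices, with $a_t$ independent of $(\hat T_1,\dots,\hat T_{t-1})$ for each $t$. Let $\epsilon^2=\frac1p\sum_t\E\|\hat T_t-\vX(a_t)\|_F^2$. If $Q$ is chosen by Algorithm \ref{alg:learn} and $a$ is an independent standard Gaussian vector, then
\[
\E\,\Delta_Q(\vX(a))^2\le(1+1/J)\,\epsilon^2+(1+J)\,s^2 .
\]
\end{lemma}
\begin{proof}
The matrix $Q_t$ is a function of $\hat T_1,\dots,\hat T_{t-1}$, so it is independent of $a_t$. The left side therefore equals $\frac1p\sum_t\E\Delta_{Q_t}(\vX(a_t))^2$. By Lemma \ref{lem:prox} it suffices to prove $\frac1p\sum_t\E\ip{W_t}{\vX(a_t)}^2\le s^2$. We have
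\[
|\ip{W_t}{\vX(a_t)}|\le\|\vE(a_t)\|_F+\delta\,|\ip{Z_t}{\vY(a_t)}| .
\]
The first term has mean square $\|\vE\|_F^2$. For the second, Lemmas \ref{lem:dom} and \ref{lem:regret}, together with $4\ln p+2\le2J$, give
\[
\frac{\delta^2}p\sum_t\E\ip{Z_t}{\vY(a_t)}^2\le2\delta^2\|\vY\|_*^2\cdot2J^2\cdot\E\max_t\omega(a_t)\le8J^3\delta^2\|\vY\|_*^2=\frac{\|\vY\|_*^2}{J^2N}.
\]
Minkowski's inequality finishes the proof.
\end{proof}

\subsection{Separable Random Projections}

Given a norm $\|\cdot\|_Q$ and measurements $y=\Phi T$ of a matrix $T$, viewed as a vector, we decode by
\begin{equation}\label{eq:decode}
\hat T\in\argmin_S\ \|\Phi S-y\|+\delta\|S\|_Q .
\end{equation}

\begin{lemma}\label{lem:decode}
There is an absolute constant $C_0$ with the following property. Fix $Q\in\cQ$ and $T$, and let $\Phi$ be normalized Gaussian with $d\ge C_0J^{16}N^2/p$ rows. Then $\E\|\hat T-T\|_F^2\le(1+1/J)\Delta_Q(T)^2$.
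\end{lemma}
\begin{proof}
We may assume $T\ne0$. Let $\gamma=1/(10J)$. Since $w^2/\delta^2=648J^{13}N^2/p$, a large enough $C_0$ ensures $d\ge C_1\gamma^{-3}w^2/\delta^2$ for any prescribed constant $C_1$. Consider
\[
\mathcal S=\{S-\tau T\;:\;\tau\in\R,\ \|S-\tau T\|_F\le1,\ \delta\|S\|_Q\le1\}.
\]
Let $P$ be the orthogonal projection onto $T^\perp$. Splitting each element of $\mathcal S$ along $T$ and $T^\perp$ gives $\mathrm w(\mathcal S)\le1+\E h_Q(Pg)/\delta\le2w/\delta$, by Jensen's inequality and Lemma \ref{lem:width}. By (G3) and homogeneity, outside an event of probability $2e^{-c\gamma^2d}$,
\[
\big|\|\Phi(S-T)\|-\|S-T\|_F\big|\le\gamma\big(\|S-T\|_F+\delta\|S\|_Q\big)\qquad\text{for all }S .
\]
The objectives in \eqref{eq:Delta} and \eqref{eq:decode} then agree within a factor $1\pm\gamma$. It follows that $\|\hat T-T\|_F\le\frac{1+\gamma}{1-\gamma}\Delta_Q(T)$.

It remains to treat the exceptional event. Every $S$ satisfies $\|S\|_F=\sqrt{\pi/2}\,\E|\ip gS|\le2w\|S\|_Q$. Let $S_0$ attain \eqref{eq:Delta}, and let $\Theta=\|\Phi(S_0-T)\|+\delta\|S_0\|_Q$. Then $\delta\|\hat T\|_Q\le\Theta$, so
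\[
\|\hat T-T\|_F\le\|\hat T\|_F+\|S_0\|_F+\|S_0-T\|_F\le(2w/\delta)\big(\Theta+\Delta_Q(T)\big).
\]
By (G1) the right side has $L^4$ norm at most $\sqrt d\,\Delta_Q(T)$. By Cauchy--Schwarz, the exceptional event contributes at most $2de^{-c\gamma^2d/2}\Delta_Q(T)^2$ to the mean square error. This is at most $\gamma\Delta_Q(T)^2$, because $\gamma^2d\ge C_1/\gamma$ with $C_1$ large. Finally, $(\frac{1+\gamma}{1-\gamma})^2+\gamma\le1+10\gamma$.
\end{proof}

\subsection{Recovery of a Cube}

Algorithm \ref{alg:cube} alternates between the two procedures above. All vectors $a_t$ and matrices $\Phi_t$ can be drawn in advance, so the measurements are nonadaptive. Only the decoding is sequential.

\begin{algorithm}[ht]
\caption{Tensor recovery by doubling}\label{alg:cube}
\begin{algorithmic}[1]
\STATE \textbf{Round $0$:} Draw a standard Gaussian $a_1$ and measure all entries of $\hat T_1=\vX(a_1)$.
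\FOR{round $i=1$ to $\ell$}
\STATE Run Algorithm \ref{alg:learn} on the $p=2^{i-1}$ estimates of round $i-1$, obtaining $\|\cdot\|_Q$.
\STATE If $i<\ell$, draw new independent standard Gaussian vectors $a_1,\dots,a_{2p}$. If $i=\ell$, let $a_t=\sqrt N\theta_t$ for a uniformly random orthonormal basis $\theta_1,\dots,\theta_N$.
\STATE For each $t$, measure $\Phi_t\vX(a_t)$, where $\Phi_t$ is a new normalized Gaussian matrix with $\lceil C_0J^{16}N^2/p\rceil$ rows. Compute $\hat T_t$ by \eqref{eq:decode}.
\ENDFOR
\STATE \textbf{Output:} $\hat\vX=N^{-1/2}\sum_{t=1}^N\hat T_t\otimes\theta_t$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cube}
Algorithm \ref{alg:cube} uses at most $CJ^{17}N^2$ measurements, and for all $\vX$ and $\vY$,
\[
\big(\E\|\hat\vX-\vX\|_F^2\big)^{1/2}\le2J\|\vX-\vY\|_F+\frac{2\|\vY\|_*}{\sqrt N}.
\]
\end{proposition}
\begin{proof}
Each of the $\ell+1$ rounds uses at most $CJ^{16}N^2$ measurements. Let $\epsilon_i^2$ be the average over $t$ of $\E\|\hat T_t-\vX(a_t)\|_F^2$ in round $i$, so that $\epsilon_0=0$. In each round $i<\ell$, the vector $a_t$ is independent of the earlier estimates, so Lemma \ref{lem:learn} applies. Combining it with Lemma \ref{lem:decode}, conditionally on $Q$ and $a_t$, gives
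\[
\epsilon_i^2\le(1+1/J)\big[(1+1/J)\epsilon_{i-1}^2+(1+J)s^2\big].
\]
This holds for $i=\ell$ as well. Indeed, $a\mapsto\Delta_Q(\vX(a))^2$ is homogeneous of degree two, so it has the same mean at $\sqrt N\theta_t$ as at a standard Gaussian vector. Since $(1+1/J)^{2\ell}\le3$, we obtain $\epsilon_\ell^2\le3\ell(1+J)s^2\le4J^2s^2$. Finally, $\vX=N^{-1/2}\sum_t\vX(a_t)\otimes\theta_t$ in the last round, so $\E\|\hat\vX-\vX\|_F^2=\epsilon_\ell^2$. Now substitute \eqref{eq:s}.
\end{proof}

\subsection{Arbitrary Dimensions}\label{sec:glue}

To reduce to the cube we use the two-sided sketch of \cite{CW,TYUC}. We need a version in which both sketches are known only approximately.

\begin{lemma}\label{lem:glue}
Let $1\le k<K$. Suppose there are efficient $\alpha$-accurate schemes for the sizes $n_1\times\cdots\times n_k\times5r$ and $25r\times n_{k+1}\times\cdots\times n_K$, with $m_1$ and $m_2$ measurements. Then there is an efficient $C(1+\alpha)$-accurate scheme for the size $n_1\times\cdots\times n_K$ with $m_1+m_2$ measurements.
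\end{lemma}
\begin{proof}
Let $M$ be the unfolding of $\vX$ whose rows are indexed by the first $k$ modes. Draw independent normalized Gaussian matrices $\Omega$ and $\Psi$ with $5r$ and $25r$ rows. Then $M\Omega^T$ and $\Psi M$ are unfoldings of tensors $\vX_1$ and $\vX_2$ of the two given sizes. Apply the two schemes independently, obtaining unfolded estimates $\hat M_1$ and $\hat M_2$. Let $U$ be an orthonormal basis for the column space of $\hat M_1$, and output
\[
\hat M=U(\Psi U)^\dagger\hat M_2 .
\]

Write $\sigma=\sigma_r(\vX)$ and let $\vY$ attain \eqref{eq:sigma}. Both sketches map rank one tensors to rank one tensors. Applying (G1) to $\vX-\vY$ and to each term of a nuclear decomposition of $\vY$, we find by Minkowski's inequality that
\begin{equation}\label{eq:L4}
\big(\E\,\sigma_r(\vX_i)^4\big)^{1/4}\le2\sigma\qquad(i=1,2).
\end{equation}
The unfolding of $\vY$ has matrix nuclear norm at most $\|\vY\|_*$, so it lies within $\|\vY\|_*/\sqrt r$ of a matrix of rank at most $r$. Let $V$ consist of the top $r$ right singular vectors of $M$ (all of them, if there are fewer). Then $M_\perp=M-MVV^T$ satisfies $\|M_\perp\|_F\le\sigma$.

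Put $H=(V^T\Omega^T)^\dagger V^T$. Almost surely $V^T\Omega^TH=V^T$, and hence
\[
M-\hat M_1H=M_\perp-M_\perp\Omega^TH+(M\Omega^T-\hat M_1)H .
\]
The residual $R=(I-UU^T)M$ therefore obeys
\[
\|R\|_F\le\|M-\hat M_1H\|_F\le\sigma+\|(\Omega V)^\dagger\|\big(\|M_\perp\Omega^T\|_F+\|M\Omega^T-\hat M_1\|_F\big).
\]
Given $\Omega$, the last norm has root mean square at most $\alpha\sigma_r(\vX_1)$. Cauchy--Schwarz, (G1), (G2) and \eqref{eq:L4} now give $(\E\|R\|_F^2)^{1/2}\le C(1+\alpha)\sigma$. Next,
\[
\hat M-M=U(\Psi U)^\dagger\big[(\hat M_2-\Psi M)+\Psi R\big]-R .
\]
The matrix $U$ has at most $5r$ columns, and $(U,R)$ is independent of $\Psi$ and of the second scheme. Conditionally on $U$, the same four estimates bound the root mean square of $\|\hat M-M\|_F$ by $C(\alpha\sigma+\|R\|_F)$. Averaging over $U$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:third}
For all $n,r\ge1$, there is an efficient scheme for third order tensors with sides at most $n$ that uses at most $C(nr+r^2\Lambda^{17})$ measurements and satisfies, for every $\vX$,
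\[
\big(\E\|\hat\vX-\vX\|_F^2\big)^{1/2}\le C\min_{\vY}\Big\{\Lambda\|\vX-\vY\|_F+\frac{\|\vY\|_*}{\sqrt r}\Big\}.
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:glue} with $k=1$. The first sketch is a matrix with at most $5nr$ entries, all of which we measure. The second is a third order tensor whose first side is $25r$. Repeat for the other two modes. This leaves a cube of side $25r$, which we pad with zeros to side $N=2^\ell\le50r$. Since $J\le13\Lambda$, Proposition \ref{prop:cube} gives a $26$-accurate scheme for it.
\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item Every measurement in Theorem \ref{thm:third} is a linear measurement of one of $O(n+r)$ contractions of $\vX$. The design is thus a union of separable measurements.
\item The decoder does not need to know $\|\vX\|_*$ or $\vY$. Its convex programs have size polynomial in $r$ alone. We have not optimized the power of $\Lambda$.
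\end{enumerate}
\end{remarks}

\section{Extension to Higher Order Tensors}\label{sec:high}

Lemma \ref{lem:glue} also splits a tensor of order $K$ into third order tensors.

\begin{theorem}\label{thm:high}
For all $K\ge3$ and $n,r\ge1$, there is an efficient scheme for tensors of order $K$ with sides at most $n$ that uses at most $CK(nr+r^2\Lambda^{17})$ measurements and satisfies $(\E\|\hat\vX-\vX\|_F^2)^{1/2}\le K^C\sigma_r(\vX)$ for every $\vX$.
\end{theorem}
\begin{proof}
For $K\ge4$, apply Lemma \ref{lem:glue} with $k=\lfloor K/2\rfloor$. The two new orders $K_1,K_2$ satisfy $K_1-2=\lfloor(K-2)/2\rfloor$ and $K_2-2=\lceil(K-2)/2\rceil$. The recursion therefore has depth $\lceil\log_2(K-2)\rceil$ and ends with $K-2$ third order tensors, whose sides are at most $\max\{n,25r\}$. Apply Theorem \ref{thm:third} to each. Every level of the recursion costs a constant factor in accuracy.
\end{proof}

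\begin{corollary}\label{cor}
Fix $K\ge3$. All implied constants below depend only on $K$.
\begin{enumerate}
\item[(a)] For $m\ge C_Kn$, there is an efficient scheme with at most $m$ measurements whose root mean square error is at most $C_K$ times \eqref{eq:rate}.
\item[(b)] Let $\kappa\ge1$ and $0<\varepsilon<1$. Consider the tensors $\vX=\sum_{i=1}^r\lambda_i\vx_i$, with $\vx_i$ of rank one and unit norm, for which $\|\lambda\|\le\kappa\|\vX\|_F$. An efficient scheme recovers each of them to root mean square error $\varepsilon\|\vX\|_F$ from
\[
O(\kappa^2nr/\varepsilon^2)+\tilde O(\kappa^4r^2/\varepsilon^4)
\]
measurements.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take the largest $r$ that Theorem \ref{thm:high} permits. It is at least a constant times $\min\{m/n,\ \sqrt m/\log^9m\}$. For (b), note that $\|\vX\|_*\le\kappa\sqrt r\|\vX\|_F$, and apply the theorem with $\lceil C_K\kappa^2r/\varepsilon^2\rceil$ in place of $r$.
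\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item The hypothesis in (b) only rules out heavy cancellation. It holds with $\kappa=1$ whenever the terms $\lambda_i\vx_i$ have nonnegative inner products. This covers all nonnegative decompositions, and all even order moment tensors $\sum_i\lambda_iv_i^{\otimes K}$ with $\lambda_i\ge0$, at every rank.
\item Exact recovery of all rank $r$ tensors from $o(r^3)$ measurements faces a separate obstacle. Given such a scheme, choose $k=o(r)$ with $k^3>m$, run the scheme on a $k\times k\times k$ input, and compare the output with the input. This test accepts tensors of rank at most $r$ and almost surely rejects a Gaussian tensor. We know of no efficient test of this kind at superlinear rank; see \cite{KMW}.
\end{enumerate}
\end{remarks}

\section{Lower Bounds for Every Design}\label{sec:lower}

In this section all sides equal $n$. The term $nr$ is necessary for a simple reason.

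\begin{proposition}\label{prop:info}
Let $r\le n^{K-1}$. For any scheme with $m\le nr/2$ measurements, there is $\vX\ne0$ with $\E\|\hat\vX-\vX\|_F^2\ge\|\vX\|_*^2/(2r)$.
\end{proposition}
\begin{proof}
Let $\vX$ be standard Gaussian on $r$ fixed fibers along the first mode, and zero elsewhere. Then $\E\|\vX\|_*^2\le r\,\E\|\vX\|_F^2=nr^2$. Given the measurements, a standard Gaussian vector of dimension at least $nr/2$ remains undetermined. So the mean square error is at least $nr/2$.
\end{proof}

By \eqref{eq:ideal}, the term $r^2$ can only be a computational obstacle. We prove that it is one for polynomial decoders. Polynomials of polylogarithmic degree are a standard proxy for efficient estimators \cite{SW}. A bound against them is evidence of hardness, but it is not a bound against all polynomial time algorithms.

The hard instance is a noiseless random tensor of rank about $r$:
\begin{equation}\label{eq:prior}
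\vX=\sum_{i=1}^{\rho}\lambda_i\vx_i,\qquad \vx_i=u_i^1\otimes\cdots\otimes u_i^K .
\end{equation}
Here $\rho$ is Poisson with mean $r\ge1$, and all $\lambda_i\in\R$ and $u_i^k\in\R^n$ are independent standard Gaussians. We have $\E\|\vX\|_F^2=rn^K$ and $\E\|\vX\|_*^2\le n^K\E\rho^2\le2r\,\E\|\vX\|_F^2$. Hence Theorem \ref{thm:high} achieves any fixed relative mean square error with $O(nr)+\tilde O(r^2)$ measurements.

\begin{theorem}\label{thm:lowdeg}
Let $\vX$ be as in \eqref{eq:prior}, and let $\cL$ be any linear map into $\R^m$, with $m\le n^K/2$. Every polynomial map $f$ of degree at most $D$, where $D\ge1$, satisfies
\[
\E\|f(\cL\vX)-\vX\|_F^2\ge\Big(1-(2D)^{3K+6}\frac m{r^2}\Big)\Big(1-\frac m{n^K}\Big)\E\|\vX\|_F^2 .
\]
\end{theorem}

The polynomial may depend arbitrarily on $\cL$, so the bound covers random designs too. If $\cL$ has rank $m$, the minimum norm solution of the measurement equations has relative mean square error $1-m/n^K$. The theorem says that low-degree decoders do essentially no better when $m\ll r^2$.

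\begin{proof}
Let $M=n^K$ and $\theta=(2D)^{3K+6}m/r^2$. We may assume $\theta<1$. After removing redundant rows and changing coordinates, we may also assume that $\cL$ has orthonormal rows. Let $P$ be the orthogonal projection onto its kernel. For a term $(\lambda,\vx)$ write $\phi=\cL\vx$ and $\psi=P\vx$. Since $\vx$ is centered and isotropic,
\[
\E\phi\phi^T=I_m,\qquad \E\psi=0,\qquad\E\psi\phi^T=0,\qquad\E\|P\vX\|_F^2=r(M-m).
\]
Put $y=\cL\vX=\sum_i\lambda_i\phi_i$. We will construct a random tensor $\vW$ such that
\begin{equation}\label{eq:cert}
\E[g(y)\vW]=\E[g(y)P\vX]\ \text{ for all scalar polynomials $g$ with }\deg g\le D,\qquad\E\|\vW\|_F^2\le\theta r(M-m).
\end{equation}
This suffices, because then
\[
\E\|f(y)-\vX\|_F^2\ge\E\|Pf(y)-P\vX\|_F^2=\E\|Pf(y)-\vW\|_F^2+\E\|P\vX\|_F^2-\E\|\vW\|_F^2 .
\]

\emph{Construction.} Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials, and set $q=\sum_{k\le D}H_k'(0)H_k$. Then $\E[q(\lambda)b(\lambda)]=b'(0)$ for every polynomial $b$ of degree at most $D$. In particular $\E q(\lambda)=0$. Since $H_k'=\sqrt kH_{k-1}$ and $|H_k(0)|\le1$, we have $\E q(\lambda)^2\le D^2$. Define
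\[
\Gamma_j(v_1,\dots,v_j)=\E\Big[\lambda^{j+1}\psi\prod_{a=1}^j\ip\phi{v_a}\Big],\qquad
\vW=\sum_{j=2}^D\frac{r^{1-j}}{j!}\sum_{i_1,\dots,i_j}\Big(\prod_{a=1}^jq(\lambda_{i_a})\Big)\Gamma_j(\phi_{i_1},\dots,\phi_{i_j}),
\]
where the inner sum runs over ordered tuples of distinct indices in $\{1,\dots,\rho\}$.

\emph{Correlations.} We use the Mecke formula \cite{LP}. It states that the expected sum of a function of $y$ and of $j$ distinct terms, over all ordered choices of those terms, equals $r^j$ times its expectation at $j$ new independent terms, which are also added to $y$. With $j=1$, a Taylor expansion gives
\begin{equation}\label{eq:taylor}
\E[g(y)P\vX]=r\,\E[g(y+\lambda\phi)\lambda\psi]=\sum_{j=2}^D\frac r{j!}\E\big[\lambda^{j+1}\psi\,\nabla^jg(y)[\phi,\dots,\phi]\big].
\end{equation}
The terms $j=0,1$ vanish because $\E\psi=0$ and $\E\psi\phi^T=0$. By the same formula, the $j$th term of $\E[g(y)\vW]$ is
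\[
\frac r{j!}\E\Big[g\Big(y+\sum_a\lambda_a'\phi_a'\Big)\prod_aq(\lambda_a')\;\Gamma_j(\phi_1',\dots,\phi_j')\Big]
=\frac r{j!}\E\big[\nabla^jg(y)[\phi_1',\dots,\phi_j']\;\Gamma_j(\phi_1',\dots,\phi_j')\big],
\]
where primes mark the new terms. The equality holds because integration against $q$ differentiates at zero. Since $\E[\ip\phi{\phi_a'}\phi_a'\mid\phi]=\phi$, this is the $j$th term of \eqref{eq:taylor}.

\emph{Norm.} The summands of $\vW$ are symmetric in their indices. Summands with different index sets are orthogonal, because $\E q(\lambda)=0$. Also $\E[\rho(\rho-1)\cdots(\rho-j+1)]=r^j$. Using isotropy once more, we get
\[
\E\|\vW\|_F^2=\sum_{j=2}^D\frac{r^{2-j}}{j!}\big(\E q(\lambda)^2\big)^j(\E\lambda^{j+1})^2\;\E\big[\ip\psi{\psi'}\ip\phi{\phi'}^j\big].
\]
Here $\E\ip\psi{\psi'}^2=M-m$. The variable $\ip\phi{\phi'}$ has second moment $m$, and it is a polynomial of degree at most $2K$ in independent Gaussians. By Gaussian hypercontractivity \cite{Janson}, its $L^{2j}$ norm is at most $(2j-1)^K\sqrt m$. This is the step that makes the bound independent of the design. Moreover, $(\E\lambda^{j+1})^2$ vanishes for even $j$ and is at most $(j+1)!$ for odd $j$.

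Set $B=D^2(2D)^K$ and $x=B\sqrt m/r$. Then $x\le1/4$, since $\theta<1$. By Cauchy--Schwarz,
\[
\E\|\vW\|_F^2\le r^2\sqrt{M-m}\sum_{j=3,5,\dots}(j+1)x^j\le7B^3\frac m{r^2}\,r\sqrt{m(M-m)}\le\theta r(M-m).
\]
This proves \eqref{eq:cert}.
\end{proof}

Given $m\le n^K/2$, choose $r$ in \eqref{eq:prior} so that $\theta=1/2$. Every design and every decoder of degree at most $D$ then satisfy
\[
\big(\E\|\hat\vX-\vX\|_F^2\big)^{1/2}\ge\frac{(\E\|\vX\|_*^2)^{1/2}}{4\,(2D)^{(3K+6)/4}\,m^{1/4}} .
\]
For fixed $K$ and polylogarithmic $D$, this matches the second term of \eqref{eq:rate} up to logarithmic factors.

\section{Conclusion and Future Directions}\label{sec:conc}

With designed measurements, the error rate of tensor nuclear norm minimization can be attained in polynomial time for $r$ up to nearly $n$, with no assumption on the factors. At larger ranks $\tilde O(r^2)$ measurements suffice, and no nonadaptive design lets low-degree decoders do substantially better. Several questions remain.
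\begin{enumerate}
\item \textbf{Uniform recovery:} Our guarantee holds for each fixed tensor over the randomness of the scheme. We do not know whether a single design of the same size can be decoded efficiently for all tensors at once.
\item \textbf{Completion and noise:} Lemmas \ref{lem:regret} and \ref{lem:prox} do not depend on how the contractions were measured. It would be interesting to combine them with sampling of entries, and to find the best rate under measurement noise.
\item \textbf{Stronger lower bounds:} Theorem \ref{thm:lowdeg} concerns polynomial decoders and nonadaptive designs. Our own decoder is not a polynomial, and a lower bound for a model that contains it would be more satisfying.
\item \textbf{Practical algorithms:} The logarithmic factors are large, and the learned matrix has $\Theta(r^4)$ entries. We have run no experiments, and both costs would have to be reduced for the method to be practical.
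\end{enumerate}

\end{document}
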